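# When Reevaluation Is Indispensable: Mutation-Only NSGA-II under Strong Shared Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Runtime analyses under prior noise suggest that a multi-objective evolutionary algorithm should keep the first noisy fitness value of each solution. The known exception for NSGA-II uses a purpose-built problem and a noise probability exponentially close to one. We show that strong additive noise reverses this advice on the standard benchmarks. We study NSGA-II without crossover when each evaluation adds the same Gaussian number, of polynomially bounded standard deviation $\sigma$, to all objectives. Consider LOTZ with $\sigma=\omega(\log^{3/2}n)$ and uniform initialization. Without reevaluation, finding even one Pareto optimum takes $\exp(\Omega(\min\{\sigma^{2/3},n\}))$ evaluations with high probability, for every population size and every mutation probability. With reevaluation, a large polynomial population and a small inverse-polynomial mutation probability, the entire front is found in polynomial time with high probability. Both bounds follow from general theorems. For sufficiently large polynomial $\sigma$, these give a polynomial-versus-exponential separation on every locally improvable problem that has constantly many polynomially bounded integer objectives and a front value attained by at most $2^{n/2}$ strings.

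## 1 Introduction

Multi-objective evolutionary algorithms (MOEAs) such as NSGA-II (Deb et al., 2002) carry good solutions from one generation to the next. When evaluations are noisy, the user must decide whether these solutions are evaluated again. Most runtime results advise against it. Under prior noise, which perturbs the string before it is evaluated, reevaluation reduces the noise tolerance of the (1+1) EA (Qian et al., 2018; Antipov & Doerr, 2025) and of SEMO (Dinot et al., 2023).

Anonymous (2026) proved the same for NSGA-II on LOTZ and also gave an example in the other direction. On the new benchmark PairedCOCZ, reevaluation reduces the expected runtime from exponential to polynomial. That lower bound needs a noise probability of at least $1-2^{-2n}$ and is derived from an exponentially unlikely event. It leaves open whether NSGA-II needs reevaluation in typical runs on ordinary problems.

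We answer this question for additive Gaussian noise. The closest multi-objective result is that of Dang et al. (2023). They analysed the reevaluating NSGA-II when one two-valued noise term is added to all objectives, and studied Gaussian noise experimentally. We keep their assumption that the objectives share the noise term. Budszuhn et al. (2025) observed in experiments that optimistic errors harm NSGA-II more than pessimistic ones.

In single-objective optimization, a stored lucky evaluation can block an ant colony optimizer (Sudholt & Thyssen, 2012), and reevaluation repairs this (Doerr et al., 2012). Reevaluation alone does not suffice, however. With standard mutation and polynomial $\mu$, the reevaluating $(\mu+1)$ EA fails on OneMax for Gaussian variance at least $n^3$ (Friedrich et al., 2015). Dang & Lehre (2015) handled additive noise with large non-elitist populations and reduced mutation, an idea that we adopt. These results concern one optimum. An MOEA must also hold many incomparable solutions at once, although any single comparison may be almost a coin toss.

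We prove two theorems about NSGA-II without crossover.

- **Without reevaluation, strong noise reduces the algorithm to almost blind search** (Theorem 1). Suppose that nearly all objective vectors lie in a cube of side $B$ and that $\sigma\ge60B\sqrt L$. From uniform initialization, $e^L$ evaluations then hit any target set with probability at most $e^{O(L)}$ times its density, plus $4e^{-L}$. This holds for all population sizes and mutation probabilities.
- **With reevaluation, every polynomial noise level can be overcome** (Theorem 2). This holds for every locally improvable integer-valued problem with polynomially many objective vectors, and for any number of objectives. It requires a large population and rare mutation. No initial solution may beat another by more than $\sigma^{2/3}/200$ in all objectives, which is always true for copies of one string. To our knowledge, this is the first runtime guarantee for NSGA-II under Gaussian noise.

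Table 1 lists the resulting separations. The polynomial in Theorem 2 has a very large degree, so the result is a qualitative one and does not suggest practical parameters. We make no claim about crossover or about independent noise in different objectives.

**Table 1:** Evaluations needed with probability $1-o(1)$ under shared Gaussian noise with polynomially bounded $\sigma$, from uniform initialization. The assumptions are those of Corollary 1.

| Problem | Noise | No reevaluation, all parameters | Reevaluation, suitable parameters |
|---|---|---|---|
| LOTZ | $\sigma=\omega(\log^{3/2}n)$ | $\exp(\Omega(\min\{\sigma^{2/3},n\}))$ | polynomial |
| OneMinMax | $\sigma=\omega(\sqrt n\log n)$ | $\exp(\Omega(\min\{\sigma/\sqrt n,n\}))$ | polynomial |
| The class in Corollary 1(iii), including COCZ and PairedCOCZ | large polynomial $\sigma$ | $2^{\Omega(n)}$ | polynomial |

## 2 Preliminaries

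### 2.1 Problems and Pareto Dominance

We maximize $f:\{0,1\}^n\to\mathbb Z^m$. A *value* is a vector $f(x)$, and $V$ is the number of distinct values. We write $u\preceq v$, and say that $v$ weakly dominates $u$, if $u_i\le v_i$ for all $i$. The dominance is strict if also $u\ne v$. The Pareto front is the set of maximal values.

**Definition 1.** Let $k\ge1$. The function $f$ is *$k$-improvable* if the following holds for every nonempty set $\mathcal S$ of strings with pairwise incomparable values. Unless $f(\mathcal S)$ is the Pareto front, some string within Hamming distance $k$ of $\mathcal S$ has a value that no element of $f(\mathcal S)$ weakly dominates. *Locally improvable* means $k$-improvable for a constant $k$.

LOTZ counts leading ones and trailing zeros, and OneMinMax counts ones and zeros. Both are $1$-improvable, for two reasons. Every nonoptimal string has a strictly dominating neighbour, and every optimum has a neighbour with each adjacent front value. The same two observations apply to COCZ (Laumanns et al., 2004) with $k=1$ and to PairedCOCZ with $k=2$.

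### 2.2 Shared Gaussian Noise and the Two Evaluation Strategies

Fix $\sigma>0$ and a nonzero vector $c\in\{0,1\}^m$. Evaluating $x$ returns
$$f(x)+\xi c,\qquad \xi\sim\mathcal N(0,\sigma^2),$$
with an independent $\xi$ for each evaluation. *Shared noise* is the case $c=(1,\dots,1)$. Our upper bound allows every $c$, and so also covers one noisy objective alongside exact ones.

Without reevaluation, an individual keeps the vector obtained at its creation. With reevaluation, all parents and offspring are evaluated once in each generation. Neither strategy averages evaluations.

The *margin* of a set $\mathcal S$ of strings is
$$\operatorname{mar}(\mathcal S)=\max\{j\ge0: f(x)+jc\preceq f(y)\text{ for some }x,y\in\mathcal S\}.$$

### 2.3 The NSGA-II

The parameters are the population size $\mu$ and the mutation probability $\eta$. After evaluating and sorting the initial population $P_0$, the algorithm repeats three steps.

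1. Create a multiset $Q_t$ of $\mu$ independent offspring. Each is a copy of the winner of a binary tournament in $P_t$. With probability $\eta$ the copy is *mutated*, which flips each bit independently with probability $1/n$.
2. Form $R_t=P_t\cup Q_t$, evaluate according to the chosen strategy, and sort $R_t$ into non-dominated layers by the noisy vectors. The layer index of an individual is its *rank*.
3. Let $P_{t+1}$ consist of the $\mu$ members of smallest rank, breaking ties by crowding distance. Survivors keep their ranks for the next tournaments.

A tournament samples two members uniformly with replacement. It prefers the smaller rank, then the larger crowding distance. Our proofs hold for every way of breaking ties within a layer. For $\eta=1$ this is the algorithm of Anonymous (2026) with crossover probability zero.

The runtime $T$ is the first $t$ for which the true values of $P_t$ include the Pareto front.

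## 3 Theoretical Results

### 3.1 No Reevaluation

**Theorem 1 (no reevaluation, lower bound).** *Consider the NSGA-II of Section 2.3 without reevaluation under shared noise, with any $\mu$ and $\eta$, and with each initial string uniformly distributed. Let $L\ge1$. Suppose that an axis-parallel cube of side $B$ contains $f(x)$ for all but a fraction $e^{-150L}$ of the strings, and that $\sigma\ge60B\sqrt L$. Then, for every $\mathcal T\subseteq\{0,1\}^n$, the probability that one of the first $e^L$ evaluated strings lies in $\mathcal T$ is at most*
$$e^{144L}\,|\mathcal T|\,2^{-n}+4e^{-L}.$$

*Proof sketch.* An offspring can survive only if its noise is nearly as large as the median noise in $R_t$. On average, each such offspring increases the luck stored in the population by a constant, where luck is measured on a logarithmic scale. Within $e^L$ evaluations, no individual is likely to have luck above $2L$. Hence only $O(\mu L)$ offspring can survive, however many generations pass. Whether an offspring is lucky enough does not depend on its string, so selection amplifies the probability of a target by only $e^{O(L)}$. The full proof is in Appendix B. □

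### 3.2 Reevaluation

**Theorem 2 (reevaluation, upper bound).** *Consider the NSGA-II of Section 2.3 with reevaluation on a $k$-improvable function with $V$ values, for any $c$ and any $\sigma>0$. Put $K=n^kV(1+\sigma)$ and $C=1400$. Let $n$ be sufficiently large, $\mu\ge K^C$ and $\eta\ge\mu^{-10}$. Assume one of the following:*

- *(a) $\operatorname{mar}(\{0,1\}^n)\le\sigma^{2/3}/200$ and $\eta\le K^{-C}$, with $P_0$ arbitrary;*
- *(b) $\operatorname{mar}(P_0)\le\sigma^{2/3}/200$ and $\eta\le\mu^{-3}$.*

*Then $T\le\lceil K^4/\eta\rceil$ with probability $1-O(1/K)$. In case (a), also $\mathbb E[T]=O(K^4/\eta)$.*

*Proof sketch.* Group the values into lines parallel to $c$, and let $M$ be the number of individuals on the fullest line. Noise orders each line totally, so its members have distinct ranks. This caps the number of descendants of every line by a common quantity $I$.

Now take a value that no frequent value strictly dominates. If one of its individuals has noise at the upper quantile $p\le1/2$, every chain above it has at most about $pM$ elements. The value therefore grows by a factor of at least about $I/M$, and faster if it is rare. Thus non-dominated sorting equalizes the numbers of copies.

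The chain bound deteriorates for noise below the mean. This matters only when the cutoff rank exceeds $M/2$, and then dominated values are being removed at a proportional rate. A potential function limits the resulting loss to a polynomial factor. Rare mutation leaves time to recover from it.

Once the counts are equal, each individual with a new non-dominated value has more than one expected descendant. Additive drift bounds the time until such a value becomes frequent, which happens at most $V$ times. See Appendix C. □

Without noise, Doerr et al. (2025) obtain an even spread over the objective vectors by adding a tie-breaking rule. Here reevaluation and non-dominated sorting produce it without help from the crowding distance.

### 3.3 Comparing Evaluation Strategies

**Corollary 1.** *Consider shared noise with polynomially bounded $\sigma$ and uniform initialization. In each case below, the NSGA-II of Section 2.3 with reevaluation, $\mu=\lceil K^C\rceil$ and $\eta=\mu^{-3}$ covers the front within polynomially many evaluations with probability $1-o(1)$. Without reevaluation, for these and all other $\mu$ and $\eta$, it needs the stated number of evaluations with probability $1-o(1)$.*

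- *(i) LOTZ with $\sigma=\omega(\log^{3/2}n)$: $\exp(\Omega(\min\{\sigma^{2/3},n\}))$, even to find one Pareto optimum.*
- *(ii) OneMinMax with $\sigma=\omega(\sqrt n\log n)$: $\exp(\Omega(\min\{\sigma/\sqrt n,n\}))$.*
- *(iii) Any locally improvable $f$ with constant $m$, values in a cube of polynomial side $B$, and a front value attained by at most $2^{n/2}$ strings, when $\sigma\ge\max\{3B\sqrt n,(200B)^{3/2}\}$: $2^{\Omega(n)}$.*

*Proof.* In all cases $K$ is polynomial.

(i) With probability at least $1-1/\mu$, no initial string has more than $2\log_2\mu$ leading ones. Then $\operatorname{mar}(P_0)=O(\log n)$, and Theorem 2(b) applies. For the lower bound take $L=\min\{(\sigma/13200)^{2/3},n/300\}$ and $B=220L$. The fraction of strings with value outside $[0,B]^2$ is at most $2^{1-B}\le e^{-150L}$. Apply Theorem 1 to the $n+1$ Pareto optima.

(ii) The margin of the search space is zero, so Theorem 2(a) applies. Take $L=\min\{\sigma/(1080\sqrt n),n/300\}$ and $B=18\sqrt{nL}$. By Hoeffding's inequality, the cube centred at $(n/2,n/2)$ misses a fraction of at most $2e^{-162L}$. Apply Theorem 1 to $\{1^n\}$.

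(iii) The margin is at most $B$, so Theorem 2(a) applies. Apply Theorem 1 with $L=n/500$ to the strings attaining the given front value. □

## 4 Conclusion

Under strong shared Gaussian noise, no population size or mutation probability rescues a uniformly initialized mutation-only NSGA-II that stores its evaluations. Reevaluation makes the same algorithm polynomial when the population is large and mutation is rare. This happens on LOTZ, the benchmark on which reevaluation is harmful in the prior-noise setting of Anonymous (2026). Three questions remain open: independent noise in each objective, the effect of crossover, and whether $\eta=1$ suffices on LOTZ for moderate $\sigma$.

## A Probabilistic Tools

We use Hoeffding's inequality and three further standard facts.

- **Uniform deviations** (Massart, 1990). For $a$ independent identically distributed real samples, with probability at least $1-2e^{-\lambda^2/(2a)}$, every interval contains its expected number of samples up to an error of $\lambda$.
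- **Ville's inequality.** A nonnegative supermartingale that starts at $1$ ever reaches $b$ with probability at most $1/b$.
- **Additive drift** (cf. He & Yao, 2001). Suppose that $U_t\in[0,b]$ has conditional drift at least $d_t\ge0$ between two stopping times. Then the expected sum of the $d_t$ over that interval is at most $b$.

Let $\varphi$ be the density of $\xi$ and $q(x)=\mathrm P[\xi\ge x]$. The hazard rate $\varphi/q$ is increasing and at most $(1+\max\{x,0\}/\sigma)/\sigma$. Also $q(x)\le e^{-x^2/(2\sigma^2)}$ for $x\ge0$. Define
$$\hat\varphi(x)=\varphi(\max\{x,0\}),\qquad \hat q(x)=\int_x^\infty\hat\varphi(s)\,ds,\qquad \delta=\frac1{20(1+\sigma)}.$$
The function $\hat\varphi\ge\varphi$ is nonincreasing, and $\hat q=q$ on $[0,\infty)$. Moreover, $\hat q(x)\le1$ implies $x\ge-2\sigma$. We need the bounds
$$\begin{aligned}
q(x+1)&\le(1-3\delta)\,q(x)&&\text{if }q(x)\le0.9,\\
q(x+1)&\le(1-12\delta)\,q(x)&&\text{if }q(x)\le0.6,\\
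\hat q(x+1)&\le(1-2\delta)\,\hat q(x)&&\text{if }\hat q(x)\le1.
\end{aligned}\tag{1}$$
In these ranges the logarithmic derivative is at most $-a/\sigma$, with $a=0.15$, $0.6$ and $0.1$, respectively. Thus (1) follows from $e^{-a/\sigma}\le\sigma/(\sigma+a)\le1-20a\delta$.

## B Proof of Theorem 1: Lower Bound for the No-Reevaluation Strategy

If $\mu\ge e^L$, only initial strings are evaluated and a union bound suffices. Otherwise let $t^*=\lfloor e^L/\mu\rfloor$. The multisets $P_0,Q_0,\dots,Q_{t^*-1}$ account for between $e^L$ and $2e^L$ evaluations.

Let $\mathcal T'$ consist of $\mathcal T$ and all strings with value outside the cube, and put $p=|\mathcal T'|2^{-n}$. Define $\Lambda(x)=-\ln q(x)$, so that $\Lambda(\xi)$ is exponentially distributed with mean one. Let $x^*$ satisfy $\Lambda(x^*)=2L$. Then $x^*\le2\sigma\sqrt L$, and the hazard bound gives
$$\Lambda(x)-\Lambda(x-B)\le 3B\sqrt L/\sigma\le1/20\qquad\text{for }x\le x^*.\tag{2}$$

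Let $\mathcal F_t$ be the history before $Q_t$ is created. Let $\mathcal O_t\in\mathcal F_t$ be the event that every individual so far has its string outside $\mathcal T'$ and noise at most $x^*$.

For offspring $i$ of generation $t$, let $\xi_i$ be its noise, and let $\theta_i$ be the median noise of the other $2\mu-1$ members of $R_t$. Call $i$ *eligible* if $\xi_i\ge\theta_i-B$, and *strong* if $\Lambda(\xi_i)\ge\Lambda(\theta_i)+1$. Let $a_t$ and $b_t$ be the fractions of eligible and strong offspring. Then $0\le b_t\le a_t\le1$.

**Step 1: stored luck increases.** Assume $\mathcal O_{t+1}$. If one member's noise exceeds another's by more than $B$, the first strictly dominates the second. It then survives whenever the second does. This has three consequences.

- An ineligible offspring is dominated by $\mu$ members, so it is discarded.
- If offspring $i$ survives, each discarded member has noise at most $\xi_i+B$.
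- Every member with noise above $\theta_i+B$ dominates $\mu$ members, so it survives. By (2), this includes $i$ if $i$ is strong.

Pair the surviving offspring with the equally many discarded parents. By (2), each exchange changes the sum of $\Lambda(\text{noise})$ over the population by at least $-1/20$. If the offspring is strong, the change is at least $1-1/20$. The sum always lies in $[0,2L\mu]$. Hence
$$\sum_{s<t}(b_s-a_s/20)\le2L\qquad\text{on }\mathcal O_t.\tag{3}$$

**Step 2: few offspring are eligible.** On $\mathcal O_t$ we have $\theta_i\le x^*$, since all $\mu$ parents have noise at most $x^*$. Given $\mathcal F_t$ and $\theta_i$, offspring $i$ is strong with probability $q(\theta_i)/e$. By (2), it is eligible with probability at most $e^{1/20}q(\theta_i)$. Thus $\mathbb E[b_t\mid\mathcal F_t]\ge\mathbb E[a_t\mid\mathcal F_t]/3$.

Put $Z_t=(a_t/6-b_t)\mathbf 1_{\mathcal O_t}$. Since $|Z_t|\le a_t\le1$,
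$$\mathbb E[e^{Z_t/6}\mid\mathcal F_t]\le1+\mathbb E[Z_t/6+Z_t^2/36\mid\mathcal F_t]\le1.$$
By Ville's inequality, all partial sums of the $Z_t$ are at most $6L$, except with probability $e^{-L}$. Adding (3) then gives $\sum_{s<t}a_s\le70L$ on $\mathcal O_t$, and so
$$\Pi_t:=\prod_{s<t}(1+2a_s)\le e^{140L}\qquad\text{on }\mathcal O_t.\tag{4}$$

**Step 3: amplification is bounded.** This step is a weighted form of the family-tree method (Witt, 2006). Let $\mathsf m$ be the transition matrix from a parent to its offspring. It is symmetric, so it preserves the uniform distribution. Define
$$h_t(x)=\sum_{j=0}^{t^*-t}\mathsf m^j(x,\mathcal T'),\qquad W_t=\sum_{x\in P_t}h_t(x).$$
Then $h_{t+1}\le h_t$, $\mathsf mh_{t+1}\le h_t$ and $\mathbb E[W_0]\le2e^Lp$.

Condition on $\mathcal F_t$ and on the noise of all offspring in $Q_t$. This determines eligibility and does not affect the distribution of the offspring strings. Each parent wins a tournament with probability at most $2/\mu$. So each offspring has expected $h_{t+1}$-value at most $2W_t/\mu$.

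On $\mathcal O_{t+1}$, the population $P_{t+1}$ consists of parents and eligible offspring. The conditional expectation of $\mathbf 1_{\mathcal O_{t+1}}W_{t+1}$ is therefore at most $\mathbf 1_{\mathcal O_t}(1+2a_t)W_t$. By induction,
$$\mathbb E[\mathbf 1_{\mathcal O_t}W_t/\Pi_t]\le2e^Lp.$$
For $t<t^*$, the multiset $Q_t$ meets $\mathcal T'$ with conditional probability at most $2W_t$. Consequently,
$$\mathrm P[\mathcal O_t,\ \Pi_t\le e^{140L},\ Q_t\cap\mathcal T'\ne\emptyset]\le4e^{141L}p.$$

**Step 4: conclusion.** Sum the last bound over $t<t^*\le e^L$. Add $e^Lp$ for a hit in $P_0$, $2e^{-L}$ for a noise value above $x^*$, and $e^{-L}$ for a failure of (4). The total is at most $5e^{142L}p+3e^{-L}$. Since $p\le|\mathcal T|2^{-n}+e^{-150L}$, the theorem follows. □

## C Proof of Theorem 2: Upper Bound for the Reevaluation Strategy

### C.1 Notation and Constants

Since $K\ge n$, we may assume that $K$ exceeds any absolute constant. Note that $V\le K$ and $\delta\ge1/(20K)$. In both cases of the theorem, $\eta\le K^{-C}$. Set
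$$\beta=K^{-2},\quad\zeta=K^{-5},\quad\gamma=K^{-8},\quad\Delta=\mu^{3/5},\quad e_1=K^{-410}\mu,\quad e_2=3K^{-7}\mu.$$

We observe $R_t$ just before it is evaluated. *Step $t$* evaluates it, selects $P_{t+1}$ and creates $Q_{t+1}$. The *value* of an individual always means its true value.

- $X_u$ is the number of members of $R_t$ with value $u$.
- A *line* is a class of values that differ by multiples of $c$. The largest number of members on one line is $M$, so $2\mu/V\le M\le2\mu$.
- Consider the values that have satisfied $X_u\ge\gamma M$ at some time up to $t$. Their maximal elements are the *leaders*. There is always at least one.
- A value is *old* if a leader weakly dominates it, and *new* otherwise. The number $U$ of members with new values is at most $V\gamma M$, and $V\gamma M+e_1\le e_2$.
- The *depth* $d(u)$ of an old value is the largest $j$ such that $u+jc$ is weakly dominated by a leader.
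- For a leader $w$, let $D_w$ count the members whose value $u$ satisfies $u+c\preceq w$. Put $z_w=M/X_w$ and $y_w=D_w/X_w$.

A prime denotes the same quantity for $R_{t+1}$, computed with the leaders of time $t$.

A step is *typical* if the following three conditions hold.

- **(T1)** For every value $u$ and interval $J$, the number of members with value $u$ and noise in $J$ is within $\Delta$ of $X_u\mathrm P[\xi\in J]$.
- **(T2)** No noise exceeds $\sigma\mu^{1/10}$.
- **(T3)** For every $u$, the number of tournaments won by survivors with value $u$ is within $\Delta$ of its conditional mean. At most $\eta\mu+\Delta$ offspring are mutated.

By Appendix A, a step is atypical with probability at most $\exp(-\mu^{1/10})$, after every history.

### C.2 Growth in One Step

Almost surely the noisy vectors are distinct. Members on one line are totally ordered, so they have distinct ranks. Each layer therefore has at most $V$ members.

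Let $N(r)$ count the members of rank at most $r$, and let $r^*$ be the least integer with $N(r^*)>\mu$. For real $r\ge0$ define
$$G(r)=\begin{cases}3-2N(r)/\mu,&r<r^*,\\0,&r\ge r^*,\end{cases}\qquad I=\int_0^MG(r)\,dr.$$
The function $G$ is nonincreasing and lies in $[1,3]$ on $[0,r^*)$. Thus $I\ge\min\{M,r^*\}\ge\mu/V$ and $e_2/I\le3K^{-6}$.

For $u\in\mathbb Z^m$, let $\rho_u(x)$ be the length of a longest chain of noisy vectors that all weakly dominate $u+xc$. A member with value $u$ and noise $x$ has rank $\rho_u(x)$. With the realized functions $G$ and $\rho_u$, define
$$g(u)=\int G(\rho_u(x))\varphi(x)\,dx,\qquad S(u)=\int\mathbf 1\{\rho_u(x)<r^*\}\varphi(x)\,dx.$$
These serve as the growth factor and the survival probability of $u$.

**Lemma 1.** *In a typical step:*

- *(a) For every set $\mathcal U$ of values, $\big|\sum_{u\in\mathcal U}(X_u'-X_ug(u))\big|\le e_1$.*
- *(b) $M'\le I+e_1$ and $\sum_uX_uS(u)\le\mu+e_1$.*
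- *(c) If $u+c\preceq w$, then $g(w)-g(u)\ge S(w)-S(u)\ge0$. If also $S(w)\le0.9$, then $g(u)\le(1-\delta)g(w)$.*

*Proof.* The *yield* of a member is zero if it is discarded. Otherwise it is one plus its expected number of tournament wins. A member of rank $r<r^*$ survives and has a smaller rank than $\mu-N(r)$ survivors. Any survivor of rank $r$ loses against $N(r-1)$ survivors. Hence the yield of a member of rank $r$ lies in $[G(r),G(r-1)]$.

(a) Members of one value have distinct ranks. By telescoping, their total yield exceeds the sum of their $G$-values by at most $3$. The function $G\circ\rho_u$ is monotone with range in $[0,3]$. Applying (T1) to its level sets shows that this sum is within $3\Delta$ of $X_ug(u)$. By (T3), the total error is at most $V(4\Delta+3)+\eta\mu+\Delta\le e_1$.

(b) A line has at most $M$ members, with distinct ranks. Its total yield is at most $\sum_{r=1}^MG(r-1)=I$, and (T3) gives the first bound. The second follows from (T1) and $N(r^*-1)\le\mu$.

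(c) We have $\rho_u(x)\ge\rho_w(x-1)\ge\rho_w(x)$. The function $G(r)-\mathbf 1\{r<r^*\}$ is nonincreasing, which gives the first claim. If $S(w)=q(x_0)\le0.9$, then $S(u)\le q(x_0+1)\le(1-3\delta)S(w)$ by (1). Thus $g(w)-g(u)\ge3\delta S(w)\ge\delta g(w)$. □

The next lemma is the central estimate. A chain may visit many lines, but the fullest single line controls its length.

**Lemma 2.** *Assume (T1) and (T2). Let $w\in\mathbb Z^m$ and $\hat q(x)\le1$. If no old value weakly dominates $w+c$, then*
$$\rho_w(x)\le M\hat q(x)+e_2.$$
*If no old value other than $w$ weakly dominates $w$, then*
$$\rho_w(x)\le X_w\hat q(x)+(M-X_w)\hat q(x+1)+e_2.\tag{5}$$

*Proof.* Take a chain above $w+xc$, and remove its at most $V\gamma M$ members with new values. For a value $u$ on a line that the chain visits, put $o(u)=\min_{i:c_i=1}(u_i-w_i)$. Such a value has $u_i\ge w_i$ whenever $c_i=0$. For old $u$, the first hypothesis therefore gives $o(u)\le0$. The second gives $o(u)\le-1$ unless $u=w$.

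Give a member with value $u$ and noise $\xi$ the *height* $\xi+o(u)$. This is the smallest amount by which one of its noisy coordinates exceeds that of $w$. Heights are nondecreasing along the chain and lie in $[x,\sigma\mu^{1/10}]$.

Split the chain into maximal runs on one line. Suppose that it leaves a line at the noisy vector $a$, visits $b$ on another line, and returns at $a+hc$. The exact coordinates of $b-a$ vanish, and its noisy coordinates lie in $[0,h]$. The latter have integer differences and are not all equal, so $h\ge1$. Thus returning to a line increases the height by at least one, and there are at most $V(1+2\sigma+\sigma\mu^{1/10})\le3K\mu^{1/10}$ runs.

By (T1), a run on line $\ell$ whose heights span the interval $J$ has at most
$$\int_J\sum_{\text{old }u\in\ell}X_u\,\varphi(s-o(u))\,ds+V\Delta$$
members. Under the first hypothesis, the integrand is at most $M\hat\varphi(s)$. Under the second, it is at most $X_w\hat\varphi(s)+(M-X_w)\hat\varphi(s+1)$. The intervals $J$ have disjoint interiors in $[x,\infty)$. Summing over the runs proves both claims, since $3K^2\mu^{7/10}\le e_1$. □

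### C.3 Leaders Keep Their Share

Define the *excess* of a step by
$$\varepsilon=\min\{1/2,\ \max\{0,\ r^*/M-1/2\}\}.$$

**Lemma 3.** *In a typical step, let $w$ be a leader with $z_w\le K^{190}$.*

- *(a) We have $g(w)\ge I/(3M)$, $z_w'\le z_we^{2\varepsilon+\zeta}$ and $y_w'\le y_w+K^{-20}$. The first bound needs only (T1) and (T2).*
- *(b) If $\varepsilon\le1/10$, then $z_w'\le\big(z_w-\delta(z_w-1)\big)e^{70\varepsilon^3+\zeta}$.*
- *(c) If $\varepsilon\le1/10$ and $z_w\le1.2$, then $y_w'\le(1-\delta)y_w+K^{-20}$.*

*Proof.* Put $\lambda=1-1/z_w$ and $a=1-2\delta\lambda\in[0.9,1]$. By (5) and (1), $\rho_w(x)\le aM\hat q(x)+e_2$ whenever $\hat q(x)\le1$. Substituting $s=\hat q(x)$ gives
$$g(w)\ge\int_0^1G(aMs+e_2)\,\kappa(s)\,ds.\tag{6}$$
Here $\kappa=\varphi/\hat\varphi$ equals $1$ for $s\le1/2$ and $\exp(-\pi(s-1/2)^2)$ for $s>1/2$.

(a) We have $I=\int_0^{(1/2+\varepsilon)M}G$. As $G$ is nonincreasing, $\int_0^{M/2}G\ge I/(1+2\varepsilon)$. Restricting (6) to $s\le1/2$ yields
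$$g(w)\ge\frac IM\Big(\frac1{1+2\varepsilon}-9K^{-6}\Big)\ge\frac IM\max\Big\{\frac13,\ e^{-2\varepsilon-\zeta/2}\Big\}.$$
In particular, $X_wg(w)\ge K^{-192}\mu$. Lemma 1 now gives
$$z_w'\le\frac{I+e_1}{X_wg(w)-e_1}\le\frac{I\,e^{\zeta/2}}{X_wg(w)},\tag{7}$$
which proves the bound on $z_w'$. It also gives $y_w'\le(g(w)D_w+e_1)/(g(w)X_w-e_1)$. Since $y_w\le Vz_w\le K^{191}$, the terms $e_1$ change this ratio by less than $K^{-20}$.

(b) Here $r^*\le0.6M\le aM$. With $\kappa$ replaced by $1$, the integral in (6) is at least $(I-3e_2)/(aM)$. The integrand vanishes beyond $s^*=r^*/(aM)$, so $\kappa$ has no effect if $s^*\le1/2$.

If $s^*>1/2$, then $\kappa$ reduces the integral by at most
$$3\int_{1/2}^{s^*}\pi(s-1/2)^2\,ds=\pi(s^*-1/2)^3.$$
In this case $I/(aM)\ge s^*>1/2$ and $s^*-1/2\le(\varepsilon+\delta\lambda)/0.9$. Relative to $I/(aM)$, the reduction is therefore at most $35(\varepsilon^3+\delta^3\lambda^3)\le35\varepsilon^3+\delta\lambda/10$.

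In both cases,
$$g(w)\ge\frac I{aM}\,e^{-70\varepsilon^3-\delta\lambda/5-\zeta/2}\ge\frac{I\,e^{-70\varepsilon^3-\zeta/2}}{(1-\delta\lambda)M},$$
where we used $(1-\delta\lambda)/a\ge1+\delta\lambda\ge e^{\delta\lambda/5}$. Insert this into (7).

(c) Fewer than $r^*$ members of value $w$ have rank below $r^*$. By (T1), $S(w)\le(r^*+\Delta)/X_w\le0.9$. Use the second part of Lemma 1(c) in the estimate of $y_w'$ from (a). □

A noticeable excess is possible only when dominated values survive less often than leaders.

**Lemma 4.** *Consider a typical step with $\varepsilon\ge\zeta$, and put $s_\varepsilon=1/2+0.4\varepsilon$. Every old value satisfies $S(u)\ge s_\varepsilon-d(u)/\sigma$. Moreover, let $\mathcal U$ be a set of old values such that at most $4\gamma\mu$ members have an old value of positive depth outside $\mathcal U$. Then*
$$\sum_{u\in\mathcal U}X_u\big(s_\varepsilon-S(u)\big)\ge0.7\,\varepsilon\mu.\tag{8}$$

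*Proof.* Let $\hat q(x_\varepsilon)=1/2+\varepsilon/2$. Apply the first part of Lemma 2 to $u+d(u)c$. Since $e_2/M\le1.5K^{-6}<\varepsilon/2$,
$$\rho_u(x_\varepsilon+d(u))\le M(1/2+\varepsilon/2)+e_2<r^*.$$
As $\kappa\ge e^{-\pi/16}>0.8$ on $[0,3/4]$, we have $q(x_\varepsilon)\ge s_\varepsilon$. The first claim follows from $\varphi\le1/\sigma$.

All but $4\gamma\mu+V\gamma M$ of the members outside $\mathcal U$ have an old value of depth zero, for which $S(u)\ge s_\varepsilon$. By Lemma 1(b), the left side of (8) is at least
$$2\mu s_\varepsilon-\mu-e_1-4\gamma\mu-V\gamma M\ge0.7\varepsilon\mu.\qquad\square$$

Call a step *calm* if it is typical and $\varepsilon\le\delta^{1/3}/12$. Lemma 4 has two consequences for typical steps.

- **(E1)** If $y_w\le2\gamma$ for all leaders, then $\varepsilon<\zeta$. Indeed, at most $\sum_wD_w\le4\gamma\mu$ members have positive depth, and (8) fails for $\mathcal U=\emptyset$.
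- **(E2)** If all old values present have depth at most $h=\sigma^{2/3}/200$, then the step is calm. For $h<1$ all these depths vanish, and (E1) applies. Otherwise $\delta\ge1/(40\sigma)$. Taking all old values for $\mathcal U$ gives $\varepsilon\le\max\{\zeta,3h/\sigma\}\le\delta^{1/3}/12$.

### C.4 Reaching a Balanced Population

The state is *balanced* if every leader satisfies $z_w\le1+\beta$ and $y_w\le\gamma$.

**Lemma 5.** *Consider consecutive typical steps that start with the same set of leaders.*

- *(a) A balanced state stays balanced.*
- *(b) Suppose that all $z_w\le K^{190}$. A calm step gives $z_w'\le\max\{z_w,1.2\}$, and $\lceil K^{1.2}\rceil$ consecutive calm steps lead to a balanced state.*
- *(c) Suppose that all $z_w\le K^8$, and that $y_w\le\gamma$ for all leaders except one leader $v$. Then the state becomes balanced within $K^2$ steps, and all $z_w$ remain at most $K^{190}$.*

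*Proof.* (a) If all $y_w\le\gamma$ and all $z_w\le1.2$, then (E1) and Lemma 3 give
$$z_w'-1\le(1-\delta)(z_w-1)+3\zeta,\qquad y_w'\le(1-\delta)y_w+K^{-20}.\tag{9}$$
The claim follows from $3\zeta/\delta\le\beta/2$ and $K^{-20}/\delta\le\gamma/2$.

(b) In a calm step, $70\varepsilon^3+\zeta\le\delta/20$. Lemma 3(b) then gives $z_w'\le\max\{1.2,\ z_we^{-\delta/10}\}$. So all $z_w$ are at most $1.2$ after $O(\delta^{-1}\log K)$ steps. From then on Lemma 3(c) applies, and all $y_w$ are at most $\gamma$ after another $O(\delta^{-1}\log K)$ steps. Finally, (9) brings all $z_w$ below $1+\beta$ in a third such phase. The total is $O(K\log K)\le K^{1.2}$.

(c) We argue by induction over the first $K^2$ steps, with the hypothesis that all $z_w\le K^{190}$ so far. By Lemma 3(a), every leader $w\ne v$ keeps $y_w\le2\gamma$.

Suppose that $\varepsilon\ge\zeta$. Then Lemma 4 applies to $\mathcal U=\{u:u+c\preceq v\}$, and $S(v)\ge s_\varepsilon$ because $v$ has depth zero. Lemma 1(c) and (8) give
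$$\sum_{u\in\mathcal U}X_u\big(g(v)-g(u)\big)\ge0.7\varepsilon\mu.$$
Since $g(v)(X_v+D_v)\le6\mu$, Lemma 1(a) yields
$$X_v'+D_v'\le(1-\varepsilon/10)\,g(v)(X_v+D_v)+e_1.$$
Divide by $X_v'\ge g(v)X_v-e_1$. The potential $\psi=\ln(1+y_v)\ge0$ thus satisfies
$$\psi'\le\psi-\varepsilon/10+\zeta.$$
By Lemma 3(a), this also holds when $\varepsilon<\zeta$.

Initially $\psi\le\ln(Vz_v)\le9\ln K$. Hence the excesses of these steps sum to at most $90\ln K+1$. Lemma 3(a) gives $z_w\le K^8e^{180\ln K+3}\le K^{190}$, which closes the induction.

The $K^2$ steps contain at least $K^{0.7}$ disjoint windows of length $\lceil K^{1.2}\rceil$. In one window, the excesses sum to at most $(90\ln K+1)K^{-0.7}\le\delta^{1/3}/12$. All its steps are calm, so (b) applies. □

### C.5 Growth of New Values

**Lemma 6.** *After every history that ends in a balanced state whose leaders do not form the Pareto front,*
$$\mathbb E[U'-U]\ge\delta U+\frac{\eta\mu}{300V^2n^k}.$$

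*Proof.* We count separately the unmutated descendants of members with new values and the mutated offspring with new values.

**Step 1: few members have small rank.** Assume (T1) and (T2). Consider a member with an old value $u$ and noise $x$, and choose a leader $w\succeq u$. The members of value $w$ with noise at least $x$ form a chain above it. So its rank is at least $Mq(x)/(1+\beta)-\Delta$. By (T1),
$$N(r)\le2\mu(1+\beta)(r+\Delta)/M+V\Delta+V\gamma M.\tag{10}$$

**Step 2: members with new values multiply.** Define $x_1<0$ by $q(x_1)=1/2+2\delta$. By (1), $q(x_1+1)\le1/2-4\delta$, and in particular $x_1+1>0$.

Consider a member with a new value and noise $x\ge x_1$. By (5), its rank $r$ is at most $Mq(x+1)+2e_2$. Then (10) gives
$$N(r)/\mu\le2q(x+1)+2\beta\le1.$$
Its yield is thus at least $\max\{1,\ 3-4q(x)-4\beta\}$. This bound depends only on its own noise. Allowing for a failure of (T1) or (T2), its expected yield is at least
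$$2\delta+\int_0^{1/2}(3-4s-4\beta)\,ds-3e^{-\mu^{1/10}}=1+2\delta-2\beta-3e^{-\mu^{1/10}}.$$
Excluding mutated children costs a factor of at most $1-\eta$, which leaves at least $1+\delta$.

**Step 3: mutation creates new values.** Assume (T1) and (T2) again. By Lemma 3(a), each leader has at least
$$X_wS(w)-\Delta\ge X_wg(w)/3-\Delta\ge\frac{\mu}{9Vz_w}-\Delta\tag{11}$$
survivors. In a balanced state this is at least $\mu/(10V)$.

For some leader, every survivor lies within distance $k$ of a string with a new value. Otherwise, choosing one counterexample for each leader would contradict Definition 1. A tournament returns a survivor of this leader with probability at least $(10V)^{-2}$. The offspring then mutates to a new value with probability at least $\eta/(en^k)$. Summing over the $\mu$ offspring gives the second term, since $100e<300$ leaves room for the failure probability of (T1) and (T2). □

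### C.6 Proof of Theorem 2

Call a state *settled* if it is balanced and $U=0$. An atypical step is a *failure*. In case (b), three more events count as failures:

- a mutation in $Q_0$;
- two or more mutations in one step;
- a mutation in a step that starts from an unsettled state.

Separating the time scales of mutation and selection in this way is a standard idea in adaptive dynamics (Champagnat, 2006).

A *period* is a maximal time interval with a fixed set of leaders. There are at most $V$ periods, because each change enlarges the set of old values.

**Step 1: every period becomes balanced.** We claim that, until the first failure, all leaders satisfy $z_w\le K^{190}$, and each period is balanced from at most $K^2$ steps after its start. Note that a value has $z_w\le1/\gamma=K^8$ when it becomes a leader.

In case (a), every typical step is calm by (E2). The claim follows from Lemma 5(a) and (b).

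In case (b), the same argument applies until the first mutation, since all values until then belong to $f(P_0)$. Each mutation occurs alone and in a settled state. It leaves the state balanced, with at most one new value $v$ present. No further mutation occurs before the state is settled again. Until then, the leaders can change only if $v$ joins them and displaces those that it dominates. At that moment no new value is present, and the other leaders satisfy the balance conditions by Lemma 5(a). Lemma 5(c) proves the claim for the new period.

**Step 2: the periods are short.** Let $\tau$ be the first time at which the leaders form the Pareto front or a failure has occurred. By Step 1, at most $VK^2\le K^3$ times before $\tau$ are unbalanced.

Apply additive drift and Lemma 6 to $U\in[0,2\mu]$ on the balanced part of each period, stopping at $\tau$. In the last step of a period, $U'$ is measured with that period's leaders. This gives two bounds.

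- The expected number of balanced times before $\tau$ is at most $V\cdot600V^2n^k/\eta\le600K^3/\eta$.
- The expected number of these times with $U\ge1$ is at most $V\cdot2\mu/\delta\le40K\mu$.

Put $H=\lceil K^4/\eta\rceil$. By Markov's inequality, $\mathrm P[\tau\ge H]\le601/K$.

**Step 3: failures are unlikely.** One of the first $H$ steps is atypical with probability at most $H\exp(-\mu^{1/10})$. This is $O(1/K)$, because $\eta\ge\mu^{-10}$.

A step contains a mutation with conditional probability at most $\eta\mu$, and two mutations with conditional probability at most $(\eta\mu)^2$. By Step 2, the additional failures of case (b) up to time $\min\{\tau,H\}$ have total probability at most
$$\eta\mu\,(1+K^3+40K\mu)+H(\eta\mu)^2=O(K^4\eta\mu^2)=O(K^4/\mu).$$

**Step 4: coverage.** With probability $1-O(1/K)$, the leaders therefore form the Pareto front at a time $\tau<H$, no failure has occurred, and step $\tau$ is typical. Inequality (11) holds whenever $z_w\le K^{190}$, and its right side is then positive. Every front value thus has a survivor in $P_{\tau+1}$, so $T\le H$.

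In case (a), the argument applies to an arbitrary $R_0$. Restarting it every $H$ steps gives $\mathbb E[T]\le2H$. □
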